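# The Worst-Case Settling Time of Spiking Sparse Recovery With Non-Convex Penalties Is Exponential

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive spiking sparse recovery (A-SSR) was proposed as a spiking counterpart of the locally competitive algorithm (LCA) for non-convex penalties. This paper asks how long it takes. We study its defining equations, with unclipped potentials and a refractory delay, for a fixed smooth, strictly concave penalty of curvature below one. Over problems with bounded bias currents and bounded total synaptic weight per neuron, the worst-case time to reach a Frank–Wolfe gap of $\epsilon$ per neuron is $\exp(\Theta(1/\epsilon))$. The lower bound holds on well-conditioned problems with $N$ neurons and a single critical point. One neuron in its support stays silent for time $2^{\Omega(N)}$, whereas LCA activates it within time $O(N^2)$. The silence persists in a circuit form with clipped potentials. For exponential and logarithmic penalties, the slowdown begins exactly where the smallest Gram eigenvalue stops guaranteeing convexity, and reaching a gap of $2^{-O(N)}$ can take time $2^{2^{\Omega(N)}}$. A slowly vanishing leak reduces the worst-case time to $O(1/\epsilon^2)$, which is optimal up to a logarithmic factor among concave averaging windows.**

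***Index Terms*—Sparse recovery, spiking neural network, non-convex optimization, settling time.**

## I. Introduction

Sparse recovery (SR) can be carried out by neurons that compete to explain a signal. In the locally competitive algorithm (LCA) they exchange analog values [2]. In spiking sparse recovery (SSR) they exchange spikes, and the estimate is the vector of firing rates [3], [4]. Spiking hardware draws little power, but the energy spent on a problem also depends on how long the network must run.

For convex problems, the known answers are favorable. Hu et al. showed that the representation error of their network decays as $1/t$ [5]. Chou et al. obtained polynomial time bounds for non-negative least squares and $\ell_1$ minimization under regularity conditions [6].

Zhang, Yu, Zheng and Eldar extended SSR to non-convex penalties by letting each neuron adapt its current to its own firing rate [1]. They relate the resulting A-SSR system to LCA as $t\to\infty$, and report a running time that hardly changes with the problem size. Du et al. consider further neuron models and penalties [7]. Both analyses are asymptotic, which leaves two questions:

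- *Cost of Non-Convexity:* The adaptive current depends on every spike emitted since time zero. Does this memory make A-SSR slower than LCA, even when there is no spurious critical point?
- *Choice of Memory:* If so, how much is gained by forgetting old spikes?

This paper answers both in the worst case, as summarized in Table I. We show that A-SSR follows a Frank–Wolfe flow in which the role of time is played by $\ln t$. We then construct dictionaries that force it through many successive changes of support, each of which doubles the elapsed time.

**TABLE I. Worst case of the smallest gap reached by time $T$**

| Problems with $\Phi^T\Phi\succeq\kappa I$ | A-SSR | Best concave window |
|---|---|---|
| $\rho\le\kappa\le1$ | between $c/T$ and $C\ln T/T$ | same bounds |
| $0\le\kappa<\rho_0$ | $\Theta(1/\ln T)$ | between $c/\sqrt{T\ln T}$ and $C/\sqrt T$ |

Potentials are unclipped, and bias currents and synaptic row sums are bounded. The largest curvature of the penalty is $\rho$, and its curvature at zero is $\rho_0$.

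The closest results concern fictitious play, which also responds to a running average. Its convergence in identical-interest games rests on a descent argument [8] that we adapt, and it can need exponential time [9]. Anagnostides et al. [10] prove an $\exp(O(1/\epsilon^2))$ upper bound for lazy alternating no-regret dynamics. They also prove a doubly exponential lower bound for fictitious play, with payoffs assigned along a long path in the hypercube. These constructions choose the payoffs freely. Here the interactions must form a Gram matrix, the only non-convexity is a given scalar penalty, and the network starts from rest. Under these constraints we determine the order of the exponent, and obtain a doubly exponential bound with pairwise interactions of bounded degree.

Three other ideas are borrowed. Reading leaky membrane potentials as gradients is standard in spike coding networks [11]. Oh and Lee [12] interpret the leak as a step size and show that it helps to track changing inputs. Our doubly exponential example adapts Nesterov's Chebyshev–Rosenbrock functions [13].

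Section II defines the network and the measure of stationarity. Section III states the results, and Section IV concludes. The main proofs are in the appendices.

## II. Preliminary of A-SSR

### A. Problem and Penalty

Let $\Phi\in\mathbb R^{M\times N}$ have unit-norm columns, and consider

$$\min_{\mathbf a\ge0}\ E(\mathbf a)=\tfrac12\|\mathbf s-\Phi\mathbf a\|_2^2+\lambda\sum_{i=1}^N g(a_i). \tag{1}$$

Throughout, $g\in C^2[0,\infty)$, $g'\ge0$, $g''<0$ on $(0,\infty)$, and

$$\rho:=\lambda\sup|g''|<1 .$$

These are Rules 2 and 3 of [1], with continuous $g''$ and a uniform margin. Put $\rho_0=\lambda|g''(0)|$. The exponential and logarithmic penalties have $\rho_0=\rho$, and the arctangent penalty has $\rho_0=0$.

Write $\mathbf b=\Phi^T\mathbf s$, $\Omega=\Phi^T\Phi-I$, $\Lambda=\lambda g'$ and $\psi(y)=y+\Lambda(y)-\Lambda(0)$. Then $1-\rho\le\psi'\le1$ and

$$\partial_iE(\mathbf a)=\psi(a_i)+\Lambda(0)+(\Omega\mathbf a)_i-b_i. \tag{2}$$

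A point $\mathbf a\ge0$ is *critical* if $\partial_iE\ge0$ and $a_i\partial_iE=0$ for all $i$. Any positive definite $I+\Omega$ with unit diagonal and any $\mathbf b$ are realized by $\Phi=(I+\Omega)^{1/2}$ and $\mathbf s=\Phi^{-1}\mathbf b$.

### B. Network and Stationarity Gap

Let $\sigma_i$ be the spike train of neuron $i$. Let $x_i=\alpha*\sigma_i$, where $\alpha(t)=\tau^{-1}e^{-t/\tau}$ for $t\ge0$. A-SSR is defined in [1, (15)] by

$$
\begin{aligned}
\mu_i(t)&=b_i-(\Omega\mathbf x(t))_i,\qquad a_i(t)=\frac1t\int_0^t\sigma_i,\\
\nu_i(t)&=\int_0^t\mu_i-t\,\Lambda(a_i(t))-\int_0^t\sigma_i .
\end{aligned}\tag{3}
$$

A neuron fires as soon as $\nu_i\ge1$ and at least $1/R$ has elapsed since its previous spike, if any. The refractory period $1/R$ delays spikes without discarding charge, so (3) holds exactly.

If $\Omega\ge0$ entrywise and $R\ge\|\mathbf b\|_\infty/(1-\rho)$, the delay never acts. Indeed, a spike lowers $\nu_i$ by at least $1-\rho$, and $\dot\nu_i\le b_i$ between spikes.

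The text of [1] also clips the potential at zero, although its analysis uses the unclipped identity (3). In this paper, A-SSR means (3). A clipped form is treated in Section III-C.

With $y_\pm=\max(\pm y,0)$, define the *gap*

$$G(\mathbf a)=\frac1N\sum_{i=1}^N\Big[a_i\,(\partial_iE)_++(R-a_i)_+\,(\partial_iE)_-\Big]. \tag{4}$$

On $[0,R]^N$, the quantity $NG(\mathbf a)$ is the usual Frank–Wolfe gap $\max_{\mathbf a'\in[0,R]^N}\nabla E(\mathbf a)^T(\mathbf a-\mathbf a')$ [14]. Every critical point has zero gap. Conversely, a point with zero gap and all $a_i<R$ is critical.

Let $\chi=\max_i\sum_j|\Omega_{ij}|$. The letter $C$ denotes constants that depend only on $g,\lambda,\tau,R$ and on upper bounds for $\chi$ and $\|\mathbf b\|_\infty$.

## III. Settling Time With Non-Convex Penalties

### A. Averaging Windows and Upper Bounds

A *window* is a concave, non-decreasing function $L$ with $L(t)=t$ on $[0,t_0]$, where $t_0=2/R$. Let $w(t)=t$ on $[0,t_0]$ and $\dot w=w/L$ afterwards. Define

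$$\langle f\rangle(t)=\frac1{w(t)}\int_0^t\dot w f,\qquad \Gamma(t)=\int_{t_0}^t\frac1L=\ln\frac{w(t)}{t_0}. \tag{5}$$

The network with window $L$ keeps the input current and the firing rule, and uses

$$a_i=\langle\sigma_i\rangle,\qquad \nu_i=L\big(\langle\mu_i\rangle-\Lambda(a_i)-a_i\big). \tag{6}$$

The choice $L(t)=t$ gives A-SSR. In general, $\tilde\nu_i=\nu_i+L\Lambda(a_i)$ obeys

$$\dot{\tilde\nu}_i=\mu_i-\sigma_i-\frac{1-\dot L}{L}\,\tilde\nu_i .$$

Thus (6) is a leaky integrate-and-fire neuron with the adaptive threshold $1+L\Lambda(a_i)$.

**Theorem 1:** For every problem, every window and $t_0\le t_1<t_2$,

$$\int_{t_1}^{t_2}\frac{G(\mathbf a(t))}{L(t)}\,dt\le C\Big(1+\int_{t_1}^{t_2}\frac{dt}{L(t)^2}\Big). \tag{7}$$

Moreover, for $T\ge2t_0$, the infimum of $G(\mathbf a(t))$ over $[t_0,T]$ is at most

1. $C/\ln(T/t_0)$ for A-SSR;
2. $C/\sqrt T$ for the window $L(t)=\min(t,\sqrt{t_0t})$;
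3. $C\ln(T/t_0)/T$ for A-SSR, if $\Phi^T\Phi\succeq\rho I$.

*Proof:* See Appendix A. □

Item 3 is the usual convex Frank–Wolfe estimate, and is included to locate the threshold in Table I.

### B. Exponential Lower Bound

For comparison, the LCA for (1) is

$$\tau\dot{\mathbf u}=\mathbf b-\mathbf u-\Omega\mathbf a,\qquad a_i=\psi^{-1}\big((u_i-\Lambda(0))_+\big),\qquad \mathbf u(0)=\mathbf b. \tag{8}$$

**Theorem 2:** Given $g,\lambda,\tau,R$, there are $\kappa,c>0$ and an integer $d$ with the following property. For each $K\ge1$ there is a problem with $N=(d+1)K$ neurons and a distinguished neuron $i^*$ such that:

1. $\Omega\ge0$ entrywise, $\kappa I\preceq\Phi^T\Phi\preceq(2-\kappa)I$, and $\chi$ and $\|\mathbf b\|_\infty$ are bounded independently of $K$.
2. $E$ has exactly one critical point $\mathbf a^*$, and $a^*_{i^*}\ge c$.
3. Every $\mathbf a\ge0$ with $a_{i^*}=0$ has $G(\mathbf a)\ge c/N$.
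4. For every window, neuron $i^*$ is silent while $\Gamma(t)<(K-1)\ln2$. In A-SSR it is silent before time $2^K/R$.
5. The LCA (8) reaches $G<c/N$ within time $O(N^2)$.

If $\rho_0>0$, any $\kappa\in(0,\rho_0)$ may be prescribed.

*Proof:* See Appendix B. □

The theorem has two consequences:

- *Separation From LCA:* The two systems solve the same problem, with the same unique solution, on exponentially different time scales.
- *Independence of the Read-Out:* Discarding or reweighting early spikes in the output does not help, because a neuron of the support has emitted no spike at all.

The problems can also be made overcomplete, with sparse solutions. Append $O(K)$ new orthogonal coordinates with zero stimulus, and use each new unit vector twice as an atom. The added neurons never fire, and they vanish at every critical point.

*Example 1:* Take the experimental parameters of [1], namely $g(y)=1-e^{-y}$ and $\lambda=\tau=0.1$, and let $R=10$. The conditions in Appendix B hold with $A=0.5$, $h_1=h_2=0.94$, $\eta=0.05$ and $d=100$. The refractory delay never acts. For $K=40$ the network has 4040 neurons, and neuron $i^*$ is silent for more than $10^{11}$ time units.

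Let $\mathcal G_L(T)$ be the supremum of $\inf_{t_0\le t\le T}G(\mathbf a(t))$ over all problems, of any size, with $\Phi^T\Phi\succeq\kappa I$, $\chi\le\chi_0$ and $\|\mathbf b\|_\infty\le b_0$.

**Corollary 1:** Fix $\kappa$ and sufficiently large constants $\chi_0,b_0$. For large $T$, the quantity $\mathcal G_L(T)$ satisfies the bounds in Table I. The second row also holds for $\kappa=0$ when $\rho_0=0$.

*Proof:* The upper bounds are Theorem 1. A single neuron with $b=\Lambda(0)+1/(2L(T))$ is silent up to time $T$. Hence $\mathcal G_L(T)\ge R/(2L(T))\ge R/(2T)$.

For the second row, apply Theorem 2 with $K=\lfloor\Gamma(T)/\ln2\rfloor+2$. This gives $\mathcal G_L(T)\ge c'/(1+\Gamma(T))$, which is the claim for A-SSR. For any window, concavity gives $L(t)\ge tL(T)/T$ on $[0,T]$. Therefore $L(T)\Gamma(T)\le T\ln(T/t_0)$, and one of the two lower bounds is at least a constant times $(T\ln T)^{-1/2}$. □

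### C. Clipped Potentials

A circuit would naturally integrate the adaptive current as it arrives. We define the *circuit form* of A-SSR by

$$\dot\nu_i=\mu_i-\Lambda(a_i(t)),\qquad \nu_i(0)=0, \tag{9}$$

with $\mu_i$ and $a_i$ as in (3). The potential is clipped from below at $0$. On reaching $1$, the neuron fires and resets to $0$, with no refractory period.

**Theorem 3:** The problems in Theorem 2 can be chosen so that neuron $i^*$ is also silent for time $2^{\Omega(N)}$ in the circuit form.

*Proof:* See Appendix C. □

### D. Small Networks

Theorem 2 uses about $1/\epsilon$ neurons to hold the gap above $\epsilon$. With synapses of both signs, $O(\log(1/\epsilon))$ neurons already force time $\exp(\epsilon^{-\Omega(1)})$.

**Theorem 4:** Suppose that $\rho_0>0$ and that $g''$ is Lipschitz near $0$. For every large $n$ there is a problem with $N=\Theta(n)$, $\Phi^T\Phi\succeq(\rho_0/2)I$, and $\chi$ and $\|\mathbf b\|_\infty$ bounded independently of $n$, on which A-SSR satisfies

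$$G(\mathbf a(t))\ge2^{-O(n)}\qquad\text{for all }0<t\le2^{2^{n-2}}.$$

*Proof:* See Appendix D. □

## IV. Conclusion

The lifetime average in A-SSR slows non-convex descent to a logarithmic time scale. For the unclipped network with bounded weights and biases, the worst-case time to reach gap $\epsilon$ is $\exp(\Theta(1/\epsilon))$. A leak of order $t^{-1/2}$ reduces it to $O(1/\epsilon^2)$.

These are worst-case statements, so they do not contradict the fast convergence observed in [1] on Gaussian dictionaries. The upper bounds control a time average of the gap rather than its final value, and they are not claimed for clipped potentials.

## Appendix A: Proof of Theorem 1

We first replace the firing rate by a continuous variable, and then show that this variable follows a Frank–Wolfe flow.

Let $r_i(t)=R$ if neuron $i$ fires in $(t-1/R,t]$, and $r_i(t)=0$ otherwise. By the firing rule, $r_i(t)=0$ implies $\nu_i(t)<1$. Put $\mathbf z=\langle\mathbf r\rangle$. Then $\mathbf z\in[0,R]^N$ and $L\dot{\mathbf z}=\mathbf r-\mathbf z$, and each $wz_i$ is non-decreasing.

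**Lemma 1:** The function $\dot w$ is non-decreasing, and for $t>0$,

$$|a_i-z_i|\le\frac1L,\qquad |a_i-\langle x_i\rangle|\le\frac{1+R\tau}L. \tag{10}$$

*Proof:* Almost everywhere, $\ddot w=w(1-\dot L)/L^2\ge0$. If $F(0)=0$ and $0\le F\le B$, then

$$\int_0^t\dot w\,dF=\dot w(t)F(t)-\int_0^tF\,d\dot w$$

is a difference of two numbers in $[0,B\dot w(t)]$. Hence $|\langle\dot F\rangle|\le B/L$.

Apply this to $F=\int(\sigma_i-r_i)\in[0,1]$ and to $F=\int(\sigma_i-x_i)=\tau x_i$. Since spikes are at least $1/R$ apart,

$$0\le\tau x_i\le(1-e^{-1/(R\tau)})^{-1}\le1+R\tau.\qquad\square$$

**Lemma 2:** For $t\ge t_0$,

$$r_i=0\ \Rightarrow\ \partial_iE(\mathbf z)\ge-\frac CL,\qquad r_i=R\ \Rightarrow\ \partial_iE(\mathbf z)\le\frac CL. \tag{11}$$

*Proof:* By (2) and (6),

$$\nu_i/L+\partial_iE(\mathbf z)=\psi(z_i)-\psi(a_i)+\big(\Omega(\mathbf z-\langle\mathbf x\rangle)\big)_i .$$

By (10), the right side is at most $C/L$ in absolute value. If $r_i=0$, then $\nu_i<1$, which gives the first implication.

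If $r_i=R$, there is a spike at some $t'\in(t-1/R,t]$, and the left limit of $\nu_i$ at $t'$ is at least $1$. Hence $\partial_iE(\mathbf z(t'))\le C/L(t')$. Also $\|\mathbf z(t)-\mathbf z(t')\|_\infty\le1/L(t')$, and $\nabla E$ is $(1+\chi)$-Lipschitz in this norm. Finally, $t'\ge t/2$ gives $L(t')\ge L(t)/2$. □

We now prove the theorem. The expression $\sum_i\partial_iE(\mathbf z)(r'_i-z_i)$ has minimum $-NG(\mathbf z)$ over $\mathbf r'\in\{0,R\}^N$. By (11), $r_i$ can differ from a minimizing choice only if $|\partial_iE(\mathbf z)|\le C/L$. Therefore, almost everywhere on $[t_0,\infty)$,

$$L\,\frac{d}{dt}E(\mathbf z)\le-NG(\mathbf z)+\frac{CN}L. \tag{12}$$

On $[0,R]^N$, the objective varies by at most $CN$. For $t\ge t_0$, (10) gives $\mathbf a\in[0,3R/2]^N$ and $|G(\mathbf a)-G(\mathbf z)|\le C/L$. Dividing (12) by $NL$ and integrating proves (7).

Item 1 follows from (7) on $[t_0,T]$. Item 2 follows from (7) on $[T/2,T]$, where $\int L^{-2}$ is constant and $\int L^{-1}$ is a constant times $\sqrt T$.

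In item 3, $E$ is convex, so $e(t)=E(\mathbf z)-\min_{[0,R]^N}E$ is at most $NG(\mathbf z)$. Then (12) gives $(te)'\le CN/t$, and hence $e(T/2)\le CN\ln(T/t_0)/T$. Dividing (12) by $Nt$ and integrating over $[T/2,T]$ completes the proof. □

## Appendix B: Proof of Theorem 2

We define the problem, study its landscape in Lemma 3, and bound the inhibition in Lemma 4.

Choose $0<A\le R/2$ and $h_1,h_2\in[1-\rho,1]$ with $h:=\sqrt{h_1h_2}<1$ such that

$$\psi(A)-\psi(y)\le h_1(A-y),\qquad \psi(y)\le h_2y\qquad(0\le y\le A). \tag{13}$$

This is always possible with $h_2=1$, since the slopes of chords ending at $A$ extend continuously to $[0,A]$ and are below $1$. If $0<\kappa<\rho_0$ is prescribed, a small $A$ allows $h_1=h_2<1-\kappa$. Otherwise, pick any $\kappa\in(0,1-h)$.

Choose $\eta\in(0,1]$ with $h(1+\eta)\le1-\kappa$. Put $C_0=3+R\tau+1/(1-\rho)$, and take $d$ so large that $\omega=h/\sqrt d$ satisfies $2\omega C_0<1$.

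The neurons are $p_k$ and $q_{k,j}$, for $1\le k\le K$ and $1\le j\le d$. The same symbols denote their coordinates, with $p_0=0$ and $q_{K+1,j}=0$. Neuron $q_{k,j}$ is joined to $p_k$ with weight $\omega$ and, if $k\ge2$, to $p_{k-1}$ with weight $\eta\omega$. There are no other synapses. The biases are

$$b_p=\Lambda(0)+\psi(A),\qquad b_q=\Lambda(0)+\omega A(1+\eta/2),$$

and $i^*=q_{K,1}$.

Each of the two families of synapses is a disjoint union of stars. Hence $\|\Omega\|_2\le\sqrt d\,\omega(1+\eta)\le1-\kappa$, and item 1 follows. By (2),

$$
\begin{aligned}
\partial_{p_k}E&=\psi(p_k)-\psi(A)+\omega\sum_j(q_{k,j}+\eta q_{k+1,j}),\\
\partial_{q_{k,j}}E&=\psi(q_{k,j})+\omega\big(p_k-A+\eta(p_{k-1}-A/2)\big).
\end{aligned}\tag{14}
$$

While $p_k$ fires at rate $A$, its group of $q$-neurons is released only after the average rate of $p_{k-1}$ has fallen to $A/2$. This is the source of the doubling.

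**Lemma 3:** If $\mathbf a\ge0$ and $p_{k-1}\le A/4$, then at least one of the following holds:

- (i) some $j$ has $q_{k,j}\le A$ and $\partial_{q_{k,j}}E\le-\omega\eta A/8$;
- (ii) $\partial_{p_k}E\ge(1-\rho)\eta A/16$.

*Proof:* Let $y=A-p_k$. If $y<-\eta A/16$, then (ii) follows from $\psi'\ge1-\rho$.

Otherwise, put $\bar q=\omega(y+\eta A/8)/h_2$. Since $\omega<(1-\rho)/2$, we have $0<\bar q\le A$. If some $q_{k,j}\le\bar q$, then (13) and (14) give

$$\partial_{q_{k,j}}E\le h_2\bar q-\omega(y+\eta A/4)=-\omega\eta A/8.$$

If all $q_{k,j}>\bar q$, then $d\omega^2=h_1h_2$ gives

$$\partial_{p_k}E\ge-h_1y_++h_1(y+\eta A/8)\ge h_1\eta A/16.\qquad\square$$

*Proof of items 2 and 3:* At a critical point, (i) is impossible and (ii) forces $p_k=0$. By induction all $p_k$ vanish, and then $q_{k,j}=\psi^{-1}(\omega A(1+\eta/2))$. A critical point exists because $E$ is coercive. This proves item 2.

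Now let $q_{K,1}=0$. If some $p_k>A/4$, apply Lemma 3 to the first such $k$. It gives

$$NG\ge\eta A^2\min\{\omega/8,\ (1-\rho)/64\}.$$

If all $p_k\le A/4$, then $\partial_{q_{K,1}}E\le-3\omega A/4$, and the same bound holds. □

**Lemma 4:** In any network (6), suppose that $b_i=\Lambda(0)+\psi(A)$ with $0<A\le R$, and that no neighbor of neuron $i$ fires before time $T'$. Then, for all $t>0$,

$$\langle x_i\rangle(t)\ge A\,\frac{w(\min(t,T'))}{w(t)}-\frac{C_0}{L(t)}. \tag{15}$$

*Proof:* Up to time $T'$ we have $\nu_i=L(\psi(A)-\psi(a_i))$. Put $C'=1+1/(1-\rho)$. When $r_i=0$, the inequality $\nu_i<1$ and (10) give

$$w(z_i-A)\ge-C'\dot w .$$

When $r_i=R$, the left side is non-decreasing and the right side is non-increasing. Since $r_i=0$ initially, the inequality holds up to $T'$.

Afterwards, $wz_i$ and $\dot w$ are non-decreasing. Hence $wz_i\ge Aw(\min(t,T'))-C'\dot w$ for all $t$. Divide by $w$ and apply (10). □

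*Proof of item 4:* Let $T_k$ be the first time at which any $q_{l,j}$ with $l\ge k$ fires. These times are non-decreasing in $k$, and Lemma 4 applies to $p_k$ with $T'=T_k$. Before its first spike, $q_{l,j}$ has potential

$$\nu=L\omega\big[A(1+\eta/2)-\langle x_{p_l}\rangle-\eta\langle x_{p_{l-1}}\rangle\big].$$

In particular, $\nu\le3\omega At/2$. Since $\omega<1/8$ and $A\le R/2$, this gives $T_1\ge t_0$.

Let $k\ge2$, and suppose that $q_{l,j}$ with $l\ge k$ fires at $T_k<\infty$. We have $T_l\ge T_k$ and $T_{l-1}\ge T_{k-1}$, so (15) yields

$$1\le L(T_k)\,\omega\eta A\Big(\frac12-\frac{w(T_{k-1})}{w(T_k)}\Big)+2\omega C_0 .$$

Since $2\omega C_0<1$, this forces $w(T_k)>2w(T_{k-1})$. Thus $w(T_K)\ge2^{K-1}t_0$. □

*Proof of item 5:* The solution of (8) is $\mathbf u=\mathbf b-\Omega\mathbf y$, where $\tau\dot{\mathbf y}=\mathbf a-\mathbf y$ and $\mathbf y(0)=0$. Since $\mathbf u\le\mathbf b$, both $\mathbf a$ and $\mathbf y$ stay in $[0,A]^N$.

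Put $\pi_i=\psi(a_i)+\Lambda(0)-u_i$, so that $\pi_i\ge0$ and $a_i\pi_i=0$. Then $\partial_iE(\mathbf y)=\psi(y_i)-\psi(a_i)+\pi_i$, and

$$\tau\frac d{dt}E(\mathbf y)\le-(1-\rho)\|\mathbf a-\mathbf y\|_2^2 .$$

Hence $\|\mathbf a-\mathbf y\|_2^2\le CN/T$ at some time in $[0,T]$. At that time, the identity $\nabla E(\mathbf a)=\boldsymbol\pi+\Omega(\mathbf a-\mathbf y)$ gives

$$NG(\mathbf a)\le R\|\Omega(\mathbf a-\mathbf y)\|_1\le CN/\sqrt T .$$

This is below $c$ for some $T=O(N^2)$. □

## Appendix C: Proof of Theorem 3

We keep the construction of Appendix B and define $T_k$ in the same way for the circuit form. Put $\beta=(1-h^2)/5$, and require also $\eta\le\beta/8$. Set

$$\zeta=\eta A/16,\qquad D=\omega\eta A,\qquad \ell=\beta/(2D).$$

Three facts follow directly from (9) and the definition of $x_i$.

- **(F1)** A neuron fires at least $\int_{t'}^t(\mu-\Lambda(a))-1$ times in $(t',t]$, because clipping only adds charge.
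- **(F2)** If it fires at $t$, then $\int_{t'}^t(\mu-\Lambda(a))=1$, where $t'<t$ is the last time its potential was zero.
- **(F3)** The integral $\int_{t'}^tx$ equals its number of spikes in $(t',t]$ plus $\tau x(t')-\tau x(t)$. If its spikes are at least $\Delta$ apart, then $\tau x\le1+\tau/\Delta$.

*Step 1: The $p$-neurons.* Without inhibition, a $p$-neuron charges at rate

$$A+\Lambda(A)-\Lambda(a)\ge A-\rho(A-a)_+ .$$

By (F1), $e=\limsup_{t\to\infty}(A-a)_+$ satisfies $e\le\rho e$, so $e=0$. Thus an uninhibited $p$-neuron has $a\ge A-\zeta$ after a time $t_\zeta$ independent of $d$ and $K$.

With or without inhibition, its spikes are at least $1/b_p$ apart. Put $C_1=2+\tau b_p+At_\zeta$. Whenever $a\ge A-2\zeta$ on $[t_\zeta,t]$, facts (F1) and (F3) give

$$\int_{t'}^tx_p\ge(A-2\zeta)(t-t')-C_1-\int_{t'}^t(b_p-\mu_p). \tag{16}$$

Enlarge $d$ so that $\omega C_1+\tau/\ell\le\beta$ and $1/(2D)\ge t_\zeta$. Applying (F2) and (16) to the first $q$-spike gives $1\le DT_1+\beta$. Hence $T_1\ge1/(2D)$.

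*Step 2: A newly released group fires slowly.* Suppose that $T_{k+1}\le(1+\eta/16)T_k<\infty$. Spike counts never decrease, so on $[t_\zeta,T_{k+1}]$ every $p_l$ with $l\ge k$ has

$$a\ge\frac{A-\zeta}{1+\eta/16}\ge A-2\zeta .$$

Thus (16) applies to these neurons. Among them only $p_k$ is inhibited, by the $d$ neurons $q_{k,j}$, which fire in unison.

We claim that the spikes of $q_{k,j}$ up to $T_{k+1}$ are at least $\ell$ apart. Consider the first inter-spike interval shorter than $\ell$. On it,

$$\ell a_q\le\ell/T_k+\eta/16\le2\beta,\qquad \Lambda(0)-\Lambda(a_q)\le a_q,\qquad \int x_q\le1+\tau/\ell .$$

Then (F2) and (16) give the contradiction

$$1\le D\ell+2\beta+\omega C_1+d\omega^2(1+\tau/\ell)\le h^2+4\beta<1 .$$

*Step 3: The next group cannot fire.* Apply (F2) to the neuron $q_{l,j}$, with $l\ge k+1$, that fires at $t=T_{k+1}$. Its neighbor $p_l$ is uninhibited. By Step 2 and (F3), the integrated inhibition of $p_{l-1}$ is at most $d\omega(3+(t-t')/\ell)$. Hence (16) gives

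$$1\le\omega(t-t')\Big[-\frac{\eta A}2+4\zeta+\frac{\eta d\omega}\ell\Big]+2\omega C_1+3\eta h^2 .$$

The bracket is non-positive, since $4\zeta=\eta A/4$ and $d\omega/\ell=2h^2\eta A/\beta\le A/4$. The remaining terms sum to less than $1$, which is a contradiction.

Therefore $T_K\ge(1+\eta/16)^{K-1}/(2D)$. □

## Appendix D: Proof of Theorem 4

We build a quadratic function with a long winding valley, realize it as (1), and show that A-SSR must follow the valley. All constants are independent of $n$.

Let $\mathbf v\ge0$ collect the variables $y_0$ and $p_k,q_k,y_k^+,y_k^-$ for $1\le k\le n$. Write $y_k=y_k^+-y_k^-$ and

$$e_k=q_k-p_k+1-2y_{k-1},\qquad e_k'=y_k+p_k+q_k-1 .$$

With $\delta=\rho_0/2$ and $\varepsilon=8^{-n}$, define

$$f_0=\tfrac12\sum_k(e_k^2+e_k'^2)+\delta\sum_k(p_kq_k+y_k^+y_k^-),\qquad f=f_0-\varepsilon y_0 .$$

Let $\mathbf v^0$ have all $p_k=1$ and all other coordinates zero. Then $f(\mathbf v^0)=0$. Let $\mathcal T(y)=1-|2y-1|$ be the tent map.

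**Lemma 5:** The following statements hold.

(a) If $f_0(\mathbf v)=O(n\varepsilon)$ and $y_0\le1/2$, then all coordinates are at most $1+o(1)$, and $y_n^+=\mathcal T^n(y_0)+o(1)$.

(b) Put $\gamma=\varepsilon/(4n2^n)$. At each $\mathbf v\ge0$ there is a direction $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le2^n$, $\mathbf v+\gamma2^{-n}\boldsymbol\xi\ge0$ and $\nabla f^T\boldsymbol\xi\le-\varepsilon/2$.

*Proof:* (a) The residuals $e_k,e_k'$ and the minima $\min(p_k,q_k)$ and $\min(y_k^+,y_k^-)$ are $O(\sqrt{n\varepsilon})$. Since $p_k+q_k=|q_k-p_k|+2\min(p_k,q_k)$, we get

$$y_k=\mathcal T(y_{k-1})+O(\sqrt{n\varepsilon}).$$

The map $\mathcal T$ is 2-Lipschitz and preserves $[0,1]$, and $2^n\sqrt{n\varepsilon}\to0$. Hence $y_k=\mathcal T^k(y_0)+o(1)$ uniformly in $k$, and both claims follow.

(b) Increase $y_0$ at unit speed and keep all $e_k,e_k'$ constant. Taken in order, these conditions prescribe the speeds of $q_k-p_k$ and $y_k^+-y_k^-$. Realize each speed by changing only one member of the pair. Lower the appropriate member if it is at least $\gamma$, and otherwise raise the other.

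The speeds at level $k$ then have modulus $2^k$, and each product has derivative at most $\gamma2^n$. Thus $\nabla f^T\boldsymbol\xi\le2n\delta\gamma2^n-\varepsilon\le-\varepsilon/2$. □

*Step 1: Realization.* The Hessian $H$ of $f$ satisfies $H\succeq-\delta I$ and $1\le H_{ll}\le5$. Each row has a bounded number of non-zero entries, all of bounded size.

Represent variable $l$ by $m_l$ identical neurons. Take $m_l=1$ for the $p_k$ and $m_l=d$ otherwise, with a constant $d$ fixed in Step 2. Copies of one variable are not connected to each other. Copies of variables $l\ne l'$ are joined with weight

$$\frac{(1-\rho_0)H_{ll'}}{\sqrt{m_lm_{l'}H_{ll}H_{l'l'}}}.$$

Let $S$ be the linear map that gives every copy of $l$ the value $\sqrt{H_{ll}/m_l}\,v_l$. Then

$$S^T\big((1-\rho_0)I+\Omega\big)S=(1-\rho_0)H,\qquad S^TS\succeq I,$$

and $\Omega$ vanishes on the orthogonal complement of the range of $S$. Hence $I+\Omega\succeq(\rho_0/2)I$.

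Put $A=32^{-n}$ and $\mathbf a^0=AS\mathbf v^0$. Choose $\mathbf b$, equal on copies, so that $S^T\nabla E(\mathbf a^0)=(1-\rho_0)A\nabla f(\mathbf v^0)$. Both $\chi$ and $\|\mathbf b\|_\infty$ are bounded. Since $\psi(y)=(1-\rho_0)y+O(y^2)$, every $\mathbf v\in V:=[0,2]^{4n+1}$ satisfies

$$
\begin{aligned}
S^T\nabla E(AS\mathbf v)&=(1-\rho_0)A\,[\nabla f(\mathbf v)+O(A)],\\
E(AS\mathbf v)-E(\mathbf a^0)&=(1-\rho_0)A^2\,[f(\mathbf v)+O(nA)],
\end{aligned}\tag{17}
$$

where the first error is coordinatewise. Testing the gap against the point in Lemma 5(b) gives, for $\mathbf v\in V$,

$$NG(AS\mathbf v)\ge(1-\rho_0)A^2\gamma2^{-n}\big[\varepsilon/2-O(n2^nA)\big]\ge2^{-O(n)} .$$

Copies fire in unison, so $\mathbf a(t)$ and $\mathbf z(t)$ lie in the range of $S$. It remains to show that $\mathbf a(t)\in ASV$ for the stated time.

*Step 2: The network starts at the entrance of the valley.* The neurons $p_k$ are mutually unconnected and have bias $\Lambda(0)+\psi(\sqrt2A)$. Until another neuron fires, their potential is $t(\psi(\sqrt2A)-\psi(a))$. A spike lowers it by at most $1$, and $a$ does not increase between spikes, so $a\le\sqrt2A$. Together with Lemma 4, this gives

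$$\sqrt2A-C_0/t\le\langle x_{p_k}\rangle\le a_{p_k}\le\sqrt2A .$$

Every other neuron has at most two $p$-neighbors, with weights $O(d^{-1/2})$. During this phase its potential is

$$-t\,\partial_iE(\mathbf a^0)+O(d^{-1/2})\le tA\varepsilon+\tfrac13 ,$$

once $d$ is a large constant. Hence only the $p_k$ fire up to time $t_1=1/(2A\varepsilon)$, and $\mathbf a(t)\in ASV$ until then.

Write $\mathbf z(t)=AS\mathbf v(t)$. By (10), $\|\mathbf v(t_1)-\mathbf v^0\|_\infty=O(\varepsilon)$, so $f(\mathbf v(t_1))=O(n\varepsilon)$.

*Step 3: It stays in the valley.* Let $t_2$ be the first time after $t_1$ at which $y_0=1/2$ or some coordinate of $\mathbf v$ equals $3/2$. On $[t_1,t_2]$, (10) shows that $\mathbf a(t)\in ASV$. Lemma 2 gives

$$\frac d{dt}E(\mathbf z)\le\frac C{t^2}\sum_i(r_i+z_i).$$

Here $r_i=(tz_i)'$ and $z_i=O(A)$. Integration by parts therefore bounds the increase of $E$ by $O(nA/t_1)=O(nA^2\varepsilon)$. By (17), $f_0(\mathbf v(t))=O(n\varepsilon)$ on $[t_1,t_2]$, so Lemma 5(a) applies. In particular, no coordinate reaches $3/2$.

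*Step 4: The valley is long.* If $t_2=\infty$, there is nothing to prove. Otherwise $y_0$ moves continuously from $0$ to $1/2$. Consider the first times at which $y_0=j2^{-n}$, for $j=1,\dots,2^{n-1}$. Since $\mathcal T^n(j2^{-n})$ is $1$ for odd $j$ and $0$ for even $j$, the coordinate $y_n^+$ falls from above $2/3$ to below $1/3$ on $2^{n-2}$ disjoint intervals.

The product $t\,y_n^+(t)$ is non-decreasing, so time at least doubles on each of these intervals. Hence $t_2\ge2^{2^{n-2}}t_1\ge2^{2^{n-2}}$. □

## References

[1] X. Zhang, L. Yu, G. Zheng, and Y. C. Eldar, "Spiking sparse recovery with non-convex penalties," *IEEE Trans. Signal Process.*, doi: 10.1109/TSP.2023.3234460.

[2] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Comput.*, vol. 20, no. 10, pp. 2526–2563, 2008.

[3] S. Shapero, M. Zhu, J. Hasler, and C. Rozell, "Optimal sparse approximation with integrate and fire neurons," *Int. J. Neural Syst.*, vol. 24, no. 5, 2014, Art. no. 1440001.

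[4] P. T. P. Tang, T.-H. Lin, and M. Davies, "Sparse coding by spiking neural networks: Convergence theory and computational results," 2017, *arXiv:1705.05475*.

[5] T. Hu, A. Genkin, and D. B. Chklovskii, "A network of spiking neurons for computing sparse representations in an energy-efficient way," *Neural Comput.*, vol. 24, no. 11, pp. 2852–2872, 2012.

[6] C.-N. Chou, K.-M. Chung, and C.-J. Lu, "On the algorithmic power of spiking neural networks," 2018, *arXiv:1803.10375*.

[7] X. Du, Z. K. Tian, S. Li, and D. Zhou, "A generalized spiking locally competitive algorithm for multiple optimization problems," 2024, *arXiv:2407.03930*.

[8] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, vol. 68, pp. 258–265, 1996.

[9] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, "Exponential lower bounds for fictitious play in potential games," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023.

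[10] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," 2026, *arXiv:2601.23248*.

[11] D. G. T. Barrett, S. Denève, and C. K. Machens, "Firing rate predictions in optimal balanced networks," in *Proc. Adv. Neural Inf. Process. Syst.*, 2013, pp. 1538–1546.

[12] H. Oh and Y. Lee, "Spiking neural networks incrementally track firing-rate networks," 2026, *arXiv:2611.27322*.

[13] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev–Rosenbrock functions," *Nonlinear Anal.*, vol. 75, pp. 1282–1289, 2012.

[14] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," 2016, *arXiv:1607.00345*.
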